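# Optimal Unbiased Privatization of Count Vectors and Data-Driven Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a data-driven Markov chain are normalized counts, and a private row should be a stochastic vector with the correct mean. When each of $n$ categories holds at least $m$ of $N$ records, Benvenuti et al. (2026) obtain both properties from the Dirichlet mechanism. Their guarantee needs $\delta>0$, and their KL error decays like $1/N$. We construct an exactly unbiased, simplex-valued mechanism that is $(\epsilon,0)$-differentially private for every $\epsilon\ge\log(1+1/m)$, and we prove that no smaller $\epsilon$ is possible. For $\epsilon\le1$ we determine the minimax $\ell_1$ error of such mechanisms up to absolute constants, including a logarithmic blow-up at the threshold. From twice the threshold onward, our $\ell_1$ error at every admissible database is optimal up to a factor that tends to $1$ as $\epsilon\to0$ and $n\to\infty$. For fixed $m/N$, the KL error improves to order $1/N^2$, and the bound on the error in the stationary distribution improves from order $N^{-1/2}$ to $1/N$.

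## 1 INTRODUCTION

A Markov chain model of travel, browsing or shopping is usually fitted by counting observed transitions. Publishing the model therefore publishes statistics of individual behavior, and differential privacy (Dwork et al., 2006) is the standard way to limit what they reveal. Two further properties are desirable. Each private row should lie in the unit simplex, so that the release is a Markov chain. It should also be unbiased, so that privacy does not systematically favor some transitions. Additive noise loses the first property, and projecting or renormalizing afterwards loses the second.

Benvenuti et al. (2026) obtain both for databases whose counts are bounded away from zero. Their main theorem is an $(\epsilon,\delta)$ guarantee for the Dirichlet mechanism applied to a count vector. It does not settle whether $\delta>0$ is needed, how small $\epsilon$ can be, or how much accuracy must be lost.

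In this paper we answer these questions in the same setting. We first turn geometric noise into nonnegative estimates of the counts. We then reweight the joint law of these estimates by their sum, and normalize. The reweighting cancels the bias of normalization exactly. It costs no privacy, because its normalizing constant is the public size of the database.

Our contributions are the following:

- We find the exact range of $(\epsilon,\delta)$ in which unbiased simplex-valued mechanisms exist, and give a mechanism that covers the whole range for $\delta=0$ (Theorem 1).
- We bound its $\ell_1$ and KL errors at each database, with corresponding lower bounds for all unbiased mechanisms (Theorem 2). No reanalysis of the Dirichlet mechanism can match these errors (Corollary 1).
- We determine the minimax $\ell_1$ error all the way down to the threshold (Theorem 3).
- We privatize Markov chains (Theorem 4) and bound the changes in the stationary distribution and the convergence rate without any mixing parameter (Theorem 5).

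**Related Work** The Dirichlet mechanism is due to Gohari et al. (2021), and Ponnoprat (2023) proves Rényi privacy for a biased variant. An $\ell_1$ error of order $n/(N\epsilon)$ is classical if bias or negative outputs are allowed (Dwork et al., 2006). Gupta et al. (2026) learn Markov chains with near-optimal sample complexity by adding Laplace noise, taking absolute values and normalizing, which does not preserve the mean. Zhu et al. (2021) analyze the bias of projections. Gao et al. (2022) give unbiased mechanisms under linear equality constraints and point out the difficulty of adding inequalities. McGlinchey and Mason (2021) show that nonnegative post-processing of the Laplace mechanism is biased when the query can be zero. We know of no earlier mechanism that is exactly unbiased, simplex-valued and rate-optimal.

Several of our ingredients are borrowed. Geometric noise and its truncation come from Ghosh et al. (2012). Calmon et al. (2025) build estimators that are unbiased on part of the domain, and Hillebrand et al. (2026) build unbiased estimators from geometric noise. Translated ramp functions were used by McGlinchey and Mason (2021) to reduce bias. Removing the bias of a ratio by size-biased sampling is the survey sampling method of Lahiri (1951) and Midzuno (1952). Nikolov and Tang (2024) prove lower bounds that hold at every dataset for unbiased private mean estimation. That small relative errors in a transition matrix cause small errors in its stationary distribution goes back to O'Cinneide (1993).

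**Notation** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The unit simplex in $\mathbb R^n$ is $\Delta_n$, with vertices $e_1,\dots,e_n$. The KL divergence is $\mathcal K(p\|p')=\sum_ip_i\log(p_i/p'_i)$, and $\psi$ is the digamma function.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Databases and Queries

A database $D\in[n]^N$ lists the categories of $N$ records. Let $c_i$ be the number of records in category $i$. The query is $C=c/N\in\Delta_n$.

**Definition 1 (Bordered Database).** Fix a public $\eta>0$ and let $m=\lceil\eta N\rceil$. A database is *bordered* if $C_i\ge\eta$, or equivalently $c_i\geq m$, for all $i$.

**Assumption 1.** We have $n\ge3$ and $N>nm$.

We make this assumption throughout. Benvenuti et al. also take $n\geq3$, and if $N\le nm$ there is at most one bordered count vector.

### 2.2 Differential Privacy

Two databases are *adjacent* if they differ in one record.

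**Definition 2 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private on a set of databases if $\mathbb P(\mathcal M(D')\in A)\le e^\epsilon\,\mathbb P(\mathcal M(D)\in A)+\delta$ for all adjacent $D,D'$ in that set and all measurable $A$.

**Definition 3 (Unbiased Mechanism).** A mechanism is *unbiased* if its output $\tilde C$ always lies in $\Delta_n$ and $\mathbb E\tilde C=C$ at every bordered database. We write $\mathcal U(\epsilon,\delta)$ for the class of unbiased mechanisms that are $(\epsilon,\delta)$-differentially private on the bordered databases.

The Dirichlet mechanism outputs $\tilde C\sim\mathrm{Dir}(kC)$. Theorem 1 of Benvenuti et al. (2026) places it in $\mathcal U(\epsilon,\delta)$ when $\eta<1/4$, $k\ge3/(2\eta)$, $\gamma\le 1/(n-1)$ and

$$
\epsilon\ge\log\frac{\mathrm{Beta}(k\eta,\,k(1-2\eta))}{\mathrm{Beta}\big(k(\eta+\frac1N),\,k(1-2\eta-\frac1N)\big)}+\frac kN\log\frac{1-(n-1)\gamma}{\gamma}. \tag{1}
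$$

Here $\delta>0$ is the worst-case probability that some output coordinate is below $\gamma$.

### 2.3 Problem Statements

**Problem 1.** Determine when $\mathcal U(\epsilon,\delta)$ is nonempty, and construct a member with $\delta=0$ whenever one exists.

**Problem 2.** Determine the best accuracy of an unbiased private mechanism.

**Problem 3.** Release an unbiased transition matrix with $\delta=0$.

**Problem 4.** Bound the effect of this release on the stationary distribution and the convergence rate.

## 3 SIZE-BIASED GEOMETRIC MECHANISM FOR SIMPLEX-VALUED QUERIES

This section solves Problems 1 and 2. Let $\epsilon_0=\log(1+1/m)$. For $\epsilon\ge\epsilon_0$, define

$$
q=e^{-\epsilon/2},\qquad b=\frac q{1-q},\qquad \sigma^2=\frac{2q}{(1-q)^2}\le\frac 8{\epsilon^2},\qquad \Lambda=\log\frac{e^\epsilon-1}{e^\epsilon-e^{\epsilon_0}}\in(0,\infty].
$$

Let $Z$ have the two-sided geometric law $\mathbb P(Z=z)=\frac{1-q}{1+q}q^{|z|}$ on $\mathbb Z$. We define a function $g:\mathbb Z\to[0,\infty)$ in three cases.

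- **(i)** If $\epsilon\ge2\epsilon_0$, let $g(y)=y$ for $y>m$ and $g(y)=m-b$ for $y\le m$.
- **(ii)** If $\epsilon_0<\epsilon<2\epsilon_0$, let $g(y)=(y-T)_+$, where $T=m+\lfloor\frac2\epsilon(\Lambda+\log2)\rfloor$.
- **(iii)** If $\epsilon=\epsilon_0$, let $g=0$.

For an integer $a\ge m$, let $r(a)=a-\mathbb E\,g(a+Z)$. This is the part of a count that $g$ misses on average. Lemma 2 below shows that $0\le r(a)\le a$, and that $r=0$ in case (i).

**Algorithm 1: Size-biased geometric mechanism**

*Inputs:* $D$, $m$, $\epsilon\geq\epsilon_0$. *Output:* $\tilde C\in\Delta_n$.

1. Set $\hat c_i=\max\{c_i,m\}$ and $M=\sum_i\hat c_i$.
2. Draw a secret index $I$ with $\mathbb P(I=i)=\hat c_i/M$.
3. With probability $r(\hat c_I)/\hat c_I$, output $e_I$ and stop.
4. Draw $z_I\in\mathbb Z$ with probability proportional to $g(\hat c_I+z_I)\,q^{|z_I|}$. For $j\ne I$, draw independent copies $z_j$ of $Z$.
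5. Set $y_i=g(\hat c_i+z_i)$ and output $y/\|y\|_1$.

The algorithm makes at most $n+2$ scalar draws. On a bordered database, $\hat c=c$ and $M=N$. Proofs of all results are in Appendix B.

### 3.1 The Smallest Possible $\epsilon$

**Theorem 1 (Solution to Problem 1).**

(a) *For every $\epsilon\ge\epsilon_0$, Algorithm 1 is unbiased, and it is $(\epsilon,0)$-differentially private on all of $[n]^N$.*

(b) *The class $\mathcal U(\epsilon,\delta)$ is nonempty if and only if $m(e^\epsilon-1)+N\delta\ge1$. In particular, $\mathcal U(\epsilon,0)$ is empty for $\epsilon<\epsilon_0$.*

Compared with (1), Theorem 1 removes $\delta$ and lowers the smallest available $\epsilon$ to the optimal value for $\delta=0$. Privacy also holds when the data are not bordered. The border is needed only for unbiasedness and accuracy.

### 3.2 Optimal Accuracy

**Theorem 2 (Solution to Problem 2, Part 1).** *Fix any bordered database.*

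(a) *If $\epsilon\ge2\epsilon_0$, then Algorithm 1 satisfies*

$$
\mathbb E\|\tilde C-C\|_1\le\frac1N\Big(\frac n{\sinh(\epsilon/2)}+\sigma\sqrt n\Big),\qquad \mathrm{Var}(\tilde C_i)\le\frac{\sigma^2(1+nC_i)}{N^2}. \tag{2}
$$

*If $\epsilon>2\epsilon_0$, then with $\kappa=1+\frac{3(1+b)}{2(m-b)}$ it also satisfies*

$$
\mathbb E\,\mathcal K(C\|\tilde C)\le\Big(\kappa+\frac1n\Big)\frac{\sigma^2}{2N}\sum_{i=1}^n\frac1{c_i}. \tag{3}
$$

(b) *For $\epsilon>0$, every mechanism in $\mathcal U(\epsilon,0)$ satisfies*

$$
\mathbb E\|\tilde C-C\|_1\ge\frac{2(n-1)}{N(e^\epsilon-1)}. \tag{4}
$$

*For $\delta<1/N$, every mechanism in $\mathcal U(\epsilon,\delta)$ satisfies*

$$
\mathbb E|\tilde C_i-C_i|\ge\frac{1-N\delta}{N\sinh\epsilon}\ \text{ for all }i,\qquad \mathbb E\,\mathcal K(C\|\tilde C)\ge\frac{(1-N\delta)^2}{8N\sinh^2\epsilon}\sum_{i=1}^n\frac1{c_i}. \tag{5}
$$

The ratio of the $\ell_1$ bounds in (2) and (4) is

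$$
e^{\epsilon/2}\,\frac n{n-1}\Big(1+\sqrt{2/n}\,\cosh(\epsilon/4)\Big).
$$

It tends to $1$ as $\epsilon\to0$ and $n\to\infty$. In that limit, Algorithm 1 attains the optimal constant at all bordered databases simultaneously.

If $\epsilon\ge4\epsilon_0$, then $b\le m/2$ and $\kappa\le 11/2$, so the bound (3) is at most $\frac{24}{N\epsilon^2}\sum_i1/c_i$. For $\epsilon\le1$, (5) shows that this is optimal up to an absolute constant, even against mechanisms that use $\delta=1/(2N)$.

**Corollary 1 (Comparison with the Dirichlet Mechanism).** *The Dirichlet mechanism has $\mathbb E\,\mathcal K(C\|\tilde C)\ge(n-2)/(2k)$ at every bordered database. Moreover:*

(a) *if (1) holds with $\gamma\le1/(n+2)$, then $k\le N\epsilon$;*

(b) *if the mechanism belongs to $\mathcal U(\epsilon,\delta)$ with $\epsilon>0$ and $\delta<1/N$, then $k\le mN\sinh^2\epsilon/(1-N\delta)^2$.*

Both experiments of Benvenuti et al. use a $\gamma$ as in (a). Their calibration then has KL error at least $(n-2)/(2N\epsilon)$, whereas ours is at most $24n/(\eta N^2\epsilon^2)$ for $\epsilon\geq4\epsilon_0$.

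Part (b) applies however the Dirichlet mechanism is analyzed. Take $4\epsilon_0\le\epsilon\le1$, $\delta\le1/(2N)$, and a database whose counts are all of order $N/n$. Its KL error then exceeds ours by a factor of order at least $N/(nm)$, which can be arbitrarily large.

The next theorem includes the range $\epsilon_0\le\epsilon<2\epsilon_0$.

**Theorem 3 (Solution to Problem 2, Part 2).** *Let $\epsilon_0\le\epsilon\le1$ and*

$$
R=\min\Big\{1,\ \frac n{N\epsilon}\Big(1+\log\frac{e^\epsilon-1}{e^\epsilon-e^{\epsilon_0}}\Big)\Big\}.
$$

*Algorithm 1 has $\mathbb E\|\tilde C-C\|_1\le20R$ at every bordered database. Every mechanism in $\mathcal U(\epsilon,0)$ has $\mathbb E\|\tilde C-C\|_1\ge R/20$ at some bordered database.*

At $\epsilon=\epsilon_0$, every unbiased mechanism therefore has constant worst-case error, however large $N$ is. At $\epsilon=1.01\,\epsilon_0$, the error is already $O(n/(N\epsilon))$, the order of unconstrained Laplace noise.

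## 4 UNBIASED PRIVATE MARKOV CHAIN MODELING

This section solves Problem 3. Consider a chain on $[n]$ and a database $\mathcal D=(D_1,\dots,D_n)$, where $D_i$ lists the destinations of $N_i$ transitions out of state $i$. These destinations lie in a public set $F_i$ of size $n_i$. The case $F_i=[n]$ is the fully bordered setting of Benvenuti et al. As in their work, the sizes $N_i$ are public, and adjacent databases differ in one record of one $D_i$.

Let $c_{ij}$ count the transitions from $i$ to $j$, and let $P_{ij}=c_{ij}/N_i$. Fix public integers $m_i\ge1$ such that each triple $(n_i,N_i,m_i)$ satisfies Assumption 1, and put $m_*=\min_im_i$. We call $\mathcal D$ bordered if $c_{ij}\ge m_i$ for all $i$ and all $j\in F_i$. We form $\tilde P$ by running Algorithm 1 independently on each $D_i$, with categories $F_i$, border $m_i$ and a common $\epsilon$.

**Theorem 4 (Solution to Problem 3).** *If $\epsilon\ge\log(1+1/m_*)$, then $\tilde P$ is a stochastic matrix, its release is $(\epsilon,0)$-differentially private on all databases, and $\mathbb E\tilde P=P$ at every bordered database. For smaller $\epsilon$, no mechanism has these three properties.*

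## 5 STATIONARY DISTRIBUTION AND CONVERGENCE RATE

This section solves Problem 4. Following Benvenuti et al., we measure the convergence rate by the ergodicity coefficient

$$
\tau_\infty(P)=\max\{\|P^Tz\|_\infty:\|z\|_\infty=1,\ \textstyle\sum_i z_i=0\}.
$$

**Theorem 5 (Solution to Problem 4).** *Let $\mathcal D$ be bordered, let $P$ be irreducible, and let $\epsilon>2\log(1+1/m_*)$. Put $a_i=\min_{j\in F_i}c_{ij}$. Then $\tilde P$ is irreducible, and the stationary distributions $\pi$ of $P$ and $\tilde\pi$ of $\tilde P$ satisfy*

$$
\mathbb E\|\tilde\pi-\pi\|_{TV}\le2\sigma\Big(\sum_{i=1}^n a_i^{-2}\Big)^{1/2}\le\frac{6\sqrt n}{\epsilon\, m_*}.
$$

*In addition, $\mathbb E|\tau_\infty(\tilde P)-\tau_\infty(P)|\le\sigma\sum_i\sqrt{2n_i}/N_i$.*

Suppose that every row has $N$ records and that $n$, $\eta$ and $\epsilon$ are fixed. Both bounds are then $O(1/N)$. Theorems 4 and 5 of Benvenuti et al. give multiples of the square root of a bound on the KL error, so by Corollary 1(a) they decay no faster than $N^{-1/2}$. Their bound for $\pi$ also contains the norm of a fundamental matrix of the sensitive chain. The bound $6\sqrt n/(\epsilon m_*)$ uses only public parameters.

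## 6 NUMERICAL EXAMPLE

We evaluate our bounds at the parameters of the grade distribution in Benvenuti et al. (2026, Section 6.1). No simulation is involved. There $n=5$, $N=98$ and $\eta=0.073$, so $m=8$. By convexity, every bordered database has $\sum_i1/c_i\le4/8+1/66$.

| Mechanism | $\epsilon$ | $\delta$ | Expected KL error |
|---|---|---|---|
| Dirichlet, at the smallest reported $\epsilon$ | 2.255 | 0.0026 | 0.103 (reported) |
| Algorithm 1 | 2.255 | 0 | at most 0.0056, by (3) |
| Algorithm 1 | 0.7 | 0 | at most 0.090, by (3) |

Algorithm 1 remains unbiased and private down to $\epsilon_0=\log(9/8)\approx0.118$.

## 7 CONCLUSION

Bordered count vectors can be released in the simplex, without bias and with $\delta=0$, exactly when $\epsilon\ge\log(1+1/m)$. For $\epsilon\le1$, one explicit mechanism attains the minimax $\ell_1$ rate throughout this range. Two questions remain open. Our $\ell_1$ bounds differ by a factor that grows exponentially for large $\epsilon$, and we have not shown that Theorem 5 is optimal.

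## A Technical Lemmas

For $\epsilon\ge\epsilon_0$, we write

$$
s=m-\frac1{e^\epsilon-1}=me^{-\Lambda}\ge0 .
$$

**Lemma 1 (Geometric Moments).** *We have $\mathbb EZ=0$, $\mathbb E|Z|=1/\sinh(\epsilon/2)\le2/\epsilon$ and $\mathbb EZ^2=\sigma^2$. For integers $t\geq0$, $\mathbb E(Z-t)_+=q^{t+1}/(1-q^2)$. Finally, $\mathbb EZ_+^3\le\frac32(1+b)\sigma^2$.*

*Proof.* The equalities follow by summing geometric series. For the last claim, use $1+4q+q^2\le3(1+q)$ and $1+b=1/(1-q)$ in

$$
\mathbb EZ_+^3=\frac{q(1+4q+q^2)}{(1+q)(1-q)^3}. \qquad\square
$$

**Lemma 2 (Properties of $g$ and $r$).** *In all three cases $g\ge0$, and for every integer $a\ge m$,*

$$
0\le r(a)\le a,\qquad r(a)\le r(a+1)\le e^\epsilon r(a). \tag{6}
$$

*In case (i), $r(a)=0$ and $\mathbb E\,\Phi(g(a+Z)-a)\le\mathbb E\,\Phi(Z)$ for every convex $\Phi\ge0$. In case (ii), $r(a)\le T$.*

*Proof.* The bound $r(a)\le a$ follows from $g\geq0$.

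*Case (i).* Here $b=1/(e^{\epsilon/2}-1)\le m$, so $g\ge0$. Since $a\ge m$, the probability that $a+Z=m-t$ is proportional to $q^t$ for $t\ge0$. Hence $\mathbb E[a+Z\mid a+Z\le m]=m-b$, and so

$$
g(a+Z)=\mathbb E\big[a+Z\mid\max\{a+Z,m\}\big].
$$

This gives $r(a)=0$. Conditional Jensen's inequality gives the claim about $\Phi$.

*Case (ii).* Since $\mathbb EZ=0$, we have $r(a)=\mathbb E\min\{a+Z,T\}$. Thus $r\le T$ and $0\le r(a+1)-r(a)\le1$. Let $t=T-m$. The choice of $T$ gives $q^{t+1}\le e^{-\Lambda}/2$. Also $1/(1-q^2)=1+1/(e^\epsilon-1)\le2m$. By Lemma 1,

$$
r(a)\ge r(m)=m-\mathbb E(Z-t)_+\ge m-s=\frac1{e^\epsilon-1}.
$$

Therefore $r(a+1)\le r(a)+1\le e^\epsilon r(a)$.

*Case (iii).* Here $r(a)=a$, and $(a+1)/a\le e^{\epsilon_0}$. $\square$

**Lemma 3 (Output Law).** *Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Put $Y_i=g(\hat c_i+Z_i)$ and $S=\sum_iY_i$. For every measurable $h\ge0$ on $\Delta_n$, the output of Algorithm 1 satisfies*

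$$
\mathbb E\,h(\tilde C)=\frac1M\Big(\mathbb E[S\,h(Y/S)]+\sum_{i=1}^nr(\hat c_i)h(e_i)\Big), \tag{7}
$$

*where terms with $S=0$ or $r(\hat c_i)=0$ are read as zero.*

*Proof.* Step 3 outputs $e_i$ with probability $r(\hat c_i)/M$. Let $p$ be the probability mass function of $(Z_1,\dots,Z_n)$. Since $\hat c_i-r(\hat c_i)=\mathbb EY_i$, the algorithm reaches step 4 with $I=i$ with probability $\mathbb EY_i/M$. Given this event, it draws $z$ with probability $g(\hat c_i+z_i)p(z)/\mathbb EY_i$. Summing over $i$, the probability of drawing $z$ is $p(z)\sum_ig(\hat c_i+z_i)/M$. $\square$

## B Omitted Proofs

In the lower bounds we write $X=N\tilde C$, so that $X\geq 0$, $\sum_iX_i=N$ and $\mathbb EX=c$. Integrating Definition 2 over level sets shows that, for adjacent bordered $D,D'$ and any function $0\le h\le u$,

$$
\mathbb E_{D'}h(X)\le e^\epsilon\,\mathbb E_Dh(X)+u\delta. \tag{8}
$$

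### B.1 Proof of Theorem 1

(a) At a bordered database, (7) with $h(x)=x_i$ gives $\mathbb E\tilde C_i=(\mathbb EY_i+r(c_i))/N=C_i$.

For privacy, let $h$ be the indicator of an event, and let $H(\hat c)$ be the expression in parentheses in (7). Changing one coordinate of $\hat c$ by $1$ multiplies the probability of each value of the vector $(\hat c_i+Z_i)_i$ by $e^{\pm\epsilon/2}$. It therefore changes $\mathbb E[S\,h(Y/S)]$ by a factor in $[e^{-\epsilon/2},e^{\epsilon/2}]$. For adjacent databases with $\hat c\ne\hat c'$, there are two cases, up to exchanging the databases.

- Suppose $\hat c'=\hat c+e_i-e_j$. Then $M'=M$. The first term of $H$ changes by a factor in $[e^{-\epsilon},e^\epsilon]$. By (6), so does each other term.
- Suppose $\hat c'=\hat c+e_i$. Then $M'=M+1$, and (6) gives $e^{-\epsilon/2}H(\hat c)\le H(\hat c')\le e^\epsilon H(\hat c)$. Since $M\ge N>3m$, we have $(1+1/M)^2\le1+3/M\le e^{\epsilon_0}$. Thus $1\le M'/M\le e^{\epsilon/2}$.

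In both cases, $H(\hat c')/M'$ lies between $e^{-\epsilon}H(\hat c)/M$ and $e^{\epsilon}H(\hat c)/M$.

(b) Since $N>nm$, there are adjacent bordered databases with $c_1=m$ and $c_1'=m+1$. Applying (8) to $X_1$ gives $m+1\le e^\epsilon m+N\delta$, which is the stated condition.

Conversely, consider the unbiased mechanism that outputs $e_i$ with probability $C_i$. For bordered $c$ and $c'=c+e_i-e_j$, every event $A$ satisfies

$$
\mathbb P_{D'}(A)-e^\epsilon\,\mathbb P_D(A)\le\frac{(c_i+1-e^\epsilon c_i)_+}N\le\frac{(1-m(e^\epsilon-1))_+}N .
$$

This is at most $\delta$ under the stated condition. $\square$

### B.2 Proof of Theorem 2(a)

We use Lemma 3 with $\hat c=c$, $M=N$ and $r=0$. The variables $\xi_i=Y_i-c_i$ are independent and centered. By Lemmas 1 and 2, $\mathbb E|\xi_i|\le1/\sinh(\epsilon/2)$ and $\sigma_i^2:=\mathbb E\xi_i^2\le\sigma^2$.

*The $\ell_1$ error.* By (7),

$$
N\,\mathbb E\|\tilde C-C\|_1=\mathbb E\|Y-SC\|_1\le\mathbb E\|Y-c\|_1+\mathbb E|S-N|\le\frac n{\sinh(\epsilon/2)}+\sigma\sqrt n .
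$$

*The variance.* For $S>0$ we have the identity $\frac1S=\frac1N+\frac{N-S}{N^2}+\frac{(N-S)^2}{N^2S}$. Multiply it by $Y_i^2$ and use $Y_i\le S$ in the last term. With (7), this gives

$$
N\,\mathbb E\tilde C_i^2=\mathbb E\frac{Y_i^2}S\le\frac{c_i^2+\sigma_i^2}N+\frac{\mathbb E[Y_i^2(N-S)]+\mathbb E[Y_i(N-S)^2]}{N^2}.
$$

The event $S=0$ contributes zero to every expectation. By independence, the last numerator equals

$$
-\mathbb E[Y_i^2\xi_i]+\mathbb E[Y_i\xi_i^2]+c_i\sum_{j\ne i}\sigma_j^2=-c_i\sigma_i^2+c_i\sum_{j\ne i}\sigma_j^2\le nc_i\sigma^2 .
$$

Dividing by $N$ and subtracting $C_i^2$ completes the proof of (2).

*The KL error.* For $a,y>0$, let

$$
\varphi_a(y)=y-a-a\log\frac ya=\int_a^y\frac{v-a}v\,dv.
$$

Bounding the denominator in the integral gives

$$
\frac{(a-y)_+^2}{2a}\le\varphi_a(y)\le\frac{(y-a)^2}{2\min\{a,y\}}=\frac{(y-a)^2}{2a}+\frac{(a-y)_+^3}{2ay}. \tag{9}
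$$

The inequality $\log(a/y)\le a/y-1$ also gives $y\varphi_a(y)\le(y-a)^2$.

Since $\epsilon>2\epsilon_0$, we have $Y_i\ge m-b>0$. Lemmas 1 and 2 and the symmetry of $Z$ now yield

$$
\mathbb E\varphi_{c_i}(Y_i)\le\frac{\sigma^2}{2c_i}+\frac{\mathbb EZ_+^3}{2c_i(m-b)}\le\frac{\kappa\sigma^2}{2c_i},\qquad\mathbb E[Y_i\varphi_{c_i}(Y_i)]\le\sigma^2 .
$$

From $\log(S/N)\le S/N-1$ we get $\mathcal K(C\|Y/S)\le\frac1N\sum_i\varphi_{c_i}(Y_i)$. The variable $S-Y_i$ is independent of $Y_i$ and has mean $N-c_i$. Hence (7) and $\kappa\ge1$ give

$$
\mathbb E\,\mathcal K(C\|\tilde C)\le\frac1{N^2}\sum_i\Big((N-c_i)\frac{\kappa\sigma^2}{2c_i}+\sigma^2\Big)\le\frac{\kappa\sigma^2}{2N}\sum_i\frac1{c_i}+\frac{n\sigma^2}{2N^2}.
$$

Finally, $n/N\le\frac1n\sum_i1/c_i$ by Cauchy–Schwarz, which proves (3). $\square$

### B.3 Proof of Theorem 2(b)

*Proof of (4).* Choose $j$ with $c_j>m$ and fix one record of category $j$. Let $D^{(i)}$ be the database obtained by giving that record category $i$, so that $D^{(j)}=D$. These $n$ databases are bordered and pairwise adjacent.

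Let $f_i$ be the density of $X$ under $D^{(i)}$ with respect to a common dominating measure. Put $f_{\max}=\max_if_i$ and $f_{\min}=\min_if_i$. By privacy, almost everywhere,

$$
f_{\max}-f_{\min}\le(e^\epsilon-1)f_{\min}\le(e^\epsilon-1)f_j.
$$

By unbiasedness, $\int(x_i-c_i)f_i$ equals $1$ for $i\ne j$ and $0$ for $i=j$. Since $\sum_i(x_i-c_i)=0$, we may subtract one common function from all the $f_i$ in the sum of these integrals. Thus

$$
n-1=\int\sum_i(x_i-c_i)\Big(f_i-\frac{f_{\max}+f_{\min}}2\Big)\le\frac{e^\epsilon-1}2\,\mathbb E_D\|X-c\|_1 .
$$

*Proof of (5).* Fix $i$. Since $N>nm$, some bordered $D'$ adjacent to $D$ has $c_i'=c_i\pm1$. Let $V=\pm(X_i-c_i)$, with the same sign. Then $\mathbb E_{D'}V=1$ and $\mathbb E_DV=0$. Also $V\in[-u,N-u]$ for some constant $u\in[0,N]$.

Let $\beta=\mathbb E_DV_+=\mathbb E_D(-V)_+=\frac12\mathbb E_D|V|$. Using (8) in both directions,

$$
1=\mathbb E_{D'}V_+-\mathbb E_{D'}(-V)_+\le\big(e^\epsilon\beta+(N-u)\delta\big)-\big(e^{-\epsilon}\beta-u\delta\big)=2\beta\sinh\epsilon+N\delta .
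$$

This is the first bound in (5).

For the second, note that $\mathcal K(C\|\tilde C)=\frac1N\sum_i\varphi_{c_i}(X_i)$, with $\varphi_a(0)=\infty$. By (9) and Jensen's inequality,

$$
\mathbb E\varphi_{c_i}(X_i)\ge\frac{\beta^2}{2c_i}\ge\frac{(1-N\delta)^2}{8c_i\sinh^2\epsilon}. \qquad\square
$$

### B.4 Proof of Corollary 1

For the Dirichlet mechanism, $\mathbb E\log\tilde C_i=\psi(kC_i)-\psi(k)$. As in Theorem 2 of Benvenuti et al. (2026), it follows that

$$
\mathbb E\,\mathcal K(C\|\tilde C)=\sum_iC_i\big(\log(kC_i)-\psi(kC_i)\big)-\big(\log k-\psi(k)\big).
$$

For $x>0$ one has $\frac1{2x}<\log x-\psi(x)<\frac1x$ (Alzer, 1997). The expression above is therefore at least $\frac n{2k}-\frac1k$.

(a) The function $v\mapsto\log\mathrm{Beta}(kv,k(1-\eta-v))$ is convex, and it takes equal values at $\eta$ and $1-2\eta$. The point $\eta+1/N$ lies between these two because $N\ge3m+1$. So the first term of (1) is nonnegative. The second is at least $(k/N)\log3\ge k/N$.

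(b) At a bordered database with $c_1=m$, we have $\mathrm{Var}(X_1)=m(N-m)/(k+1)\le mN/k$. By (5), this variance is at least $(1-N\delta)^2/\sinh^2\epsilon$. $\square$

### B.5 Proof of Theorem 3

*Upper bound.* The error never exceeds $2$. It therefore suffices to bound it by $20n(1+\Lambda)/(N\epsilon)$ in cases (i) and (ii). In case (i), (2) bounds it by $5n/(N\epsilon)$.

In case (ii), we have $|Y_i-c_i|\le|Z_i|+T$ and $\|Y-SC\|_1\le2\|Y-c\|_1$. Together with $r\le T$, equation (7) gives

$$
N\,\mathbb E\|\tilde C-C\|_1\le2n(2/\epsilon+T)+2nT .
$$

Here $\epsilon<2\epsilon_0\le2/m$, so $T\le\frac2\epsilon(1+\log2+\Lambda)$. The right side is thus at most $18n(1+\Lambda)/\epsilon$.

*Lower bound.* Fix a mechanism in $\mathcal U(\epsilon,0)$, and let $\rho=\frac1n\max_D\mathbb E_D\|X-c\|_1$, where $D$ ranges over bordered databases. We must show that

$$
\min\{N/n,\ (1+\Lambda)/\epsilon\}\le20\rho. \tag{10}
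$$

By (5) and $\epsilon\le1$, we have $1/\epsilon\le1.2\rho$.

*Step 1: at the border, two coordinates are rarely large together.* Let $D$ be bordered with $(c_i,c_j)=(m,m+1)$. Moving one record from $j$ to $i$ gives a bordered database $D'$. Let $\nu$ and $\nu'$ be the laws of $X$ under $D$ and $D'$. By privacy, $e^\epsilon\nu-\nu'$ and $e^\epsilon\nu'-\nu$ are nonnegative measures. By unbiasedness,

$$
\int x_i\,d(e^\epsilon\nu-\nu')=\int x_j\,d(e^\epsilon\nu'-\nu)=e^\epsilon m-(m+1)=(e^\epsilon-1)s .
$$

Bound both integrands from below by $\min\{x_i,x_j\}$ and add. The two measures sum to $(e^\epsilon-1)(\nu+\nu')$, so

$$
\mathbb E_D\min\{X_i,X_j\}\le2s. \tag{11}
$$

*Step 2: this effect persists away from the border.* Let

$$
\theta=\min\Big\{\frac Nn-m,\ \frac{\Lambda-\log4}{2\epsilon}\Big\}.
$$

Suppose first that $\theta\ge1$, and put $t=\lfloor\theta\rfloor\ge\theta/2$. Let $D^*$ have counts $c_1^*=\dots=c^*_{n-1}=m+t$. Then $c_n^*\ge m+t$, so $D^*$ is bordered.

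Fix $i<j<n$. Move $t$ records from $i$ and $t-1$ records from $j$ to category $n$, one at a time. This path stays among bordered databases and ends at one to which (11) applies. Using (8) at each step,

$$
\mathbb E_{D^*}\min\{X_i,X_j\}\le2se^{2t\epsilon}\le m/2 .
$$

The last inequality is trivial if $s=0$. Otherwise it follows from $s=me^{-\Lambda}$ and $2t\epsilon\le\Lambda-\log4$.

Now $|X_i-c_i^*|+|X_j-c_j^*|\ge m+t-\min\{X_i,X_j\}$. Summing over $\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs gives

$$
\rho\ge\frac14\Big(\frac m2+t\Big)\ge\frac{m+\theta}8 .
$$

If $\theta=N/n-m$, then $N/n\le8\rho$. Otherwise,

$$
\frac{1+\Lambda}\epsilon=2\theta+\frac{1+\log4}\epsilon\le16\rho+3\rho.
$$

In both cases (10) holds.

*Step 3: the case $\theta<1$.* If $\Lambda<2+\log4$, then $(1+\Lambda)/\epsilon\le6\rho$. Otherwise, the second entry in the definition of $\theta$ is at least $1$, so $N/n<m+1\le2m$. In this case $s\le m/2$, and hence $m\le2/(e^\epsilon-1)\le2/\epsilon$. Thus $N/n\le4/\epsilon\le5\rho$. This proves (10). $\square$

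### B.6 Proof of Theorem 4

Each row is a stochastic vector and is unbiased by Theorem 1(a). The rows are independent, and passing to an adjacent database changes the law of only one of them. Conditioning on the other rows and applying Theorem 1(a) proves privacy.

For the converse, take any mechanism with the three properties. Choose $i$ with $m_i=m_*$, and fix bordered data for the other rows. When $D_i$ is bordered, the entries of row $i$ outside $F_i$ are nonnegative with mean zero, so they vanish almost surely. Row $i$ is therefore a member of $\mathcal U(\epsilon,0)$ for $D_i$, and Theorem 1(b) applies. $\square$

### B.7 Proof of Theorem 5

Every row is in case (i) with $b<m_i$. Hence $\tilde P$ has the same positive entries as $P$, and it is irreducible.

We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). It states that an irreducible chain has stationary distribution $\pi=w/\|w\|_1$, where

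$$
w_j=\sum_{A\in\mathcal T_j}\prod_{i\ne j}P_{i,A(i)}.
$$

Here $\mathcal T_j$ is the set of spanning trees directed toward $j$, and $A(i)$ is the successor of $i$ in the tree $A$. Define $\tilde w$ from $\tilde P$ in the same way. Each product uses at most one entry of each row, so $\mathbb E\tilde w=w$.

Let $v_i=2\sigma^2/a_i^2$ and $v=\sum_iv_i$. By (2) and $N_i\ge n_ia_i$, for $j\in F_i$,

$$
\frac{\mathrm{Var}(\tilde P_{ij})}{P_{ij}^2}\le\frac{\sigma^2}{c_{ij}^2}+\frac{\sigma^2n_i}{N_ic_{ij}}\le v_i .
$$

Cauchy–Schwarz then gives $\mathbb E[\tilde P_{ij}\tilde P_{il}]\le(1+v_i)P_{ij}P_{il}$ for all $j,l$. Expanding $\tilde w_j^2$ over pairs of trees and using the independence of the rows, we get $\mathbb E\tilde w_j^2\le e^vw_j^2$. Hence $\mathbb E|\tilde w_j-w_j|\le w_j\sqrt{e^v-1}$.

By the triangle inequality, $\|\tilde\pi-\pi\|_1\le2\|\tilde w-w\|_1/\|w\|_1$. Therefore

$$
\mathbb E\|\tilde\pi-\pi\|_{TV}\le\min\{1,\sqrt{e^v-1}\}\le\sqrt{2v}=2\sigma\Big(\sum_ia_i^{-2}\Big)^{1/2}.
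$$

The bound $6\sqrt n/(\epsilon m_*)$ follows from $\sigma\le\sqrt8/\epsilon$ and $a_i\ge m_*$.

Finally, $\tau_\infty$ is a seminorm on matrices. Writing $P_i$ for row $i$,

$$
|\tau_\infty(\tilde P)-\tau_\infty(P)|\le\tau_\infty(\tilde P-P)\le\sum_i\|\tilde P_i-P_i\|_2 .
$$

Summing the variance bound in (2) over row $i$ gives $\mathbb E\|\tilde P_i-P_i\|_2^2\le2n_i\sigma^2/N_i^2$. Jensen's inequality completes the proof. $\square$
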